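# The Limits of Three Moments: A Low-Degree Lower Bound for Heterogeneous Orbit Recovery over $SO(3)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Moitra gave an algorithm for smoothed orbit recovery over $SO(3)$. They extended it to mixtures of $k$ signals, using moments of order $\Theta(k)$ and time exponential in $k$. One would like an algorithm that is polynomial in $k$ and uses only three moments, so that its sample complexity scales as $\sigma^6$ in the noise level.

We rule this out for low-degree polynomial estimators. Take a uniform mixture of $k$ independent Gaussian signals on $T$ spherical shells. We show that polynomials of degree up to $c\sqrt{k}/T^{3/4}$ in the first three moments explain only an $O(T/k)$ fraction of the variance of the mixture average of any invariant orthogonal to the cubic polynomials. For polynomials in $Q$ samples the fraction is $O(T/k+Q/\sigma^8)$. Neither bound depends on the band limit $N$, although the number of available invariants grows like $N^3$. The reason is that the character of the representation is a Fejér kernel, whose decay is exactly critical for cubic diagrams on a three-dimensional group.

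The exponent $8$ is sharp. On one shell, when $N$ is a large enough power of $k$, a constant-degree polynomial in four moments estimates the average of any fixed invariant polynomial.

## 1 Introduction

This paper is about the *heterogeneous* orbit recovery problem over $SO(3)$. An instance consists of

1. a space $V$ of functions on $T$ concentric spheres, spanned by the spherical harmonics of degree at most $N$, on which rotations act through a representation $\rho$;
2. unknown signals $f^{[1]},\dots,f^{[k]}\in V$.

Each sample is $y=\rho(g)f^{[i]}+\sigma\xi$. The index $i$ and the rotation $g$ are uniform and hidden, and $\xi$ is standard Gaussian noise. We want to learn the signals up to rotation and relabeling. This models cryo-electron tomography of a molecule with $k$ conformations.

Liu and Moitra [LM21] studied signals whose coefficients are perturbed by Gaussians of width $\delta$. For one signal they gave a quasi-polynomial time algorithm, built around the cubic invariants. For mixtures, their Theorem 7.1 uses
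$$(N/\delta)^{O(k\log N)}\,(T\sigma/(\epsilon w_{\min}))^{O(k)}$$
time and samples, where $\epsilon$ is the accuracy and $w_{\min}$ is the least mixing weight. Later work has shown that three moments recover a single generic signal on three shells [BEKK25], and has treated tomographic projections [BBE+26].

On the circle, mixtures are not so costly. Moitra and Wein [MW19] list-recover $N^{\Omega(1)}$ random signals from the third moment in polynomial time. For cyclic shifts one can handle about $\sqrt N$ signals [Wei18], in line with the experiments of [BBLS18]. In both cases a higher resolution allows more components. Does this happen on the sphere?

### 1.1 Decoupling a Mixture

Estimating the $j$th moment of the mixture takes on the order of $\sigma^{2j}$ samples. It reveals the average
$$\bar\phi=\frac1k\sum_{i=1}^k\phi(f^{[i]})$$
of every invariant polynomial $\phi$ of degree $j$ [BBK+23]. Liu and Moitra separate the components by measuring such averages for high powers of invariants. This step is what puts $k$ in the exponent of $\sigma$.

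An algorithm that recovers the orbits accurately can evaluate these averages afterwards. So an algorithm that uses only three moments must be able to *predict the higher averages from the first three*. We prove a lower bound for this prediction task.

We work in the low-degree model of estimation [SW22], where the estimator is a polynomial of degree $D$ in the data. Degree $D$ is commonly used as a proxy for time $\exp(\tilde\Theta(D))$ [Hop18]. That correspondence is a heuristic. Our lower bounds are unconditional statements about polynomials.

### 1.2 Our Techniques

A rough count suggests the answer. The signals have dimension $n\approx TN^2$, and an orbit contains about $N^3$ well separated points. So the third moment resembles a tensor of rank $kN^3$. Efficient decomposition of random tensors stops at rank $n^{3/2}\approx T^{3/2}N^3$. The powers of $N$ cancel, which leaves the threshold $k\approx T^{3/2}$. A proof of this threshold cannot afford to lose any factor that grows with $N$.

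We proceed in three steps. First, we tilt the law of a single signal by the invariants of degree at most three. We write the tilted mean of the target as a power series in the tilted means of those invariants. The coefficients of this series bound the performance of every low-degree estimator.

Second, we expand the coefficients in diagrams. A subdiagram attached by two or three edges would contribute a factor growing with $N$. But such a subdiagram is itself an invariant tensor of order two or three, and our choice of variables absorbs it exactly. Only *skeleton* diagrams remain.

Third, we bound a diagram by an integral of a product of characters. The character of $V$ is at most $T$ times the inverse square of the distance to the identity. For skeletons, the integral of these inverse squares converges. The lower bound therefore needs no estimates for individual Clebsch–Gordan coefficients.

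Two of the tools come from quantum field theory. The skeleton expansion is due to Dyson [Dys49] and De Dominicis and Martin [DM64]. The convergence estimate adapts the uniform version of Weinberg's theorem by Feldman, Magnen, Rivasseau and Sénéor [FMRS85]. We prove the forms that we need.

### 1.3 Our Results

The hard instance is the simplest smoothed one, in which all $k$ signals are zero before they are perturbed.

**Theorem 1.1 (informal).** *Take a uniform mixture of $k$ independent Gaussian signals on $T$ shells, with expected squared norm at most one and coefficient variance at most $1/k$. Let $\sigma\ge1$, and let $\phi$ be an invariant orthogonal to the polynomials of degree at most three. For every band limit, a polynomial of degree at most $c\sqrt k/T^{3/4}$ in $Q$ samples explains an $O(T/k+Q/\sigma^8)$ fraction of the variance of $\bar\phi$. For polynomials in the exact first three moments the fraction is $O(T/k)$.*

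Under the low-degree heuristic, this says that on a bounded number of shells, Theorem 7.1 of [LM21] cannot be improved to use both $o(\sigma^8)$ samples and time polynomial in $k$. One more moment changes the picture.

**Theorem 1.2 (informal).** *In the same model with one shell, fix an invariant polynomial $\psi$ of degree $s$. If $k\le N^{1/(s+1)}$, a constant-degree polynomial in $\sigma^8\,\mathrm{poly}(N/\delta)$ samples estimates $\bar\psi$ with vanishing relative error as $N\to\infty$.*

The full statements are Theorems 2.2 and 2.3. We also check, for an explicit target and $N$ polynomially large in $k$, that three moments do determine $\bar\phi$. For that target the noise exponent is at most $6$ for unrestricted estimators and exactly $8$ for low-degree ones (Corollary 2.5).

### 1.4 Relations to Tensor Decomposition

The closest earlier result is Wein's low-degree lower bound for tensors of rank above $n^{3/2}$ [Wei23], which matches the algorithm of [MSS16]. It concerns independent hypercube components, one of them larger than the rest, with no group action. Wein lists tensors with continuous symmetry as an open direction.

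That bound does not apply here, because the points of an orbit are strongly dependent. Nor is it enough to apply it to the $T$ constant coefficients of each signal, since the higher bands carry more information about those coefficients. Bounding the use of that information is our main task.

Like [Wei23] and [SoW25], we bound correlations by exhibiting a dual certificate. Cumulants are used in [KMW24, DK26] to study a different task, that of testing a random tensor against a Gaussian one.

### 1.5 Paper Organization

Section 2 defines the model and states the results. Section 3 reduces the lower bound for moments to one coefficient estimate, which Sections 4 and 5 prove. Section 6 passes from moments to samples. Section 7 gives the estimator that uses four moments, and Section 8 discusses limitations. Appendix A contains the auxiliary identifiability argument.

## 2 Preliminaries

### 2.1 Signals and Moments

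Let $\mathcal H_l$ be the space of real spherical harmonics of degree $l$. We call $l$ the *frequency*, and keep the word "degree" for polynomials and vertices. Put
$$V=\bigoplus_{l=0}^N\mathcal H_l^{\oplus T}.$$
A complex signal on $T$ shells is a real signal on $2T$ shells, so our lower bounds cover the complex model of [LM21].

Throughout, $x_1,\dots,x_k$ are independent standard Gaussians in $V$, and $f^{[i]}=\delta x_i$. Let $\Pi$ be the orthogonal projection of a tensor power of $V$ onto its invariant subspace. The moments are
$$M_j=\frac1k\sum_{i=1}^k\int(\rho(g)x_i)^{\otimes j}\,dg=\frac1k\sum_{i=1}^k\Pi(x_i^{\otimes j}).$$

Norms of tensors are Frobenius norms, norms of linear maps are operator norms, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The constants $c,C$ are absolute unless we say otherwise, and may change between occurrences.

The Hermite tensors are defined by
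$$e^{\langle u,x\rangle-\|u\|^2/2}=\sum_{s\ge0}\langle H_s(x),u^{\otimes s}\rangle/s!.$$
Different orders are orthogonal, and $\mathbb E\langle\Phi,H_s\rangle^2=s!\|\Phi\|^2$ for symmetric $\Phi$. We also use Wick's theorem and Gaussian hypercontractivity [Jan97]. The latter says that $\|p\|_q\le(q-1)^{\deg p/2}\|p\|_2$ for $q\geq2$.

### 2.2 Problem Formulation

**Definition 2.1.** A *higher-order target* is a rotation-invariant $\phi\in L^2(N(0,I_V))$ that is orthogonal to all polynomials of degree at most three. For any function $\phi$ we write $\bar\phi=\frac1k\sum_i\phi(x_i)$.

Every square-integrable invariant is the sum of a higher-order target and an invariant polynomial of degree at most three. The average of the second part can be read off from $M_1,M_2,M_3$. For a higher-order target, the trivial estimator $0$ has mean squared error $\mathbb E\bar\phi^2=\|\phi\|_2^2/k$.

Here is an example on one shell. Let $P$ be the trilinear invariant of frequencies $1,2,3$, scaled to have variance one. Write $x^{(l)}$ for the frequency-$l$ part of $x$, and set
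$$\phi_0=P^2+2-\sum_{l=1}^3\frac{\|x^{(l)}\|^2}{2l+1}.$$
This function is even in each $x^{(l)}$, and Schur's lemma gives $\mathbb E[\phi_0\mid x^{(l)}]=0$. So it is a higher-order target. Given $M_2$, knowing $\bar\phi_0$ is the same as knowing $\sum_iP(x_i)^2$, a power sum of the kind used for decoupling in [LM21].

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $N\ge0$, let $T,D\ge1$, and let $k\ge CD^2T^{3/2}$. Let $\phi$ be a higher-order target.*

*(a) Every polynomial $p$ of degree at most $D$ in the entries of $M_1,M_2,M_3$ satisfies*
$$\mathbb E(p-\bar\phi)^2\ge\Big(1-\frac{CT}k\Big)\,\mathbb E\bar\phi^2.$$

*(b) Suppose that $\sigma\ge1$ and $\delta^2\max(k,\dim V)\le1$. Every polynomial $p$ of degree at most $D$ in $Q$ samples satisfies*
$$\mathbb E(p-\bar\phi)^2\ge\Big(1-\frac{CT}k-\frac{CQ}{\sigma^8}\Big)\,\mathbb E\bar\phi^2.$$

**Theorem 2.3.** *Let $T=1$. Let $\psi$ be an invariant polynomial of degree at most $s$ in the coefficients of frequency at most $L$. There is a constant $C_\psi$ such that, for all $k$ and all $N\ge\max(L,2)$, some polynomial $p$ of degree at most $s+1$ in $M_1,\dots,M_4$ satisfies*
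$$\|p-\bar\psi\|_2\le C_\psi\,k^s(\log_2N)^{C_\psi}/N.$$
*If $\delta\le1\le\sigma$ and $Q\ge\sigma^8(kN/\delta)^{C_\psi}$, the same bound holds for a polynomial of degree at most $4(s+1)$ in $Q$ samples.*

The next proposition serves only to show that Theorem 2.2 is not explained by a lack of information. We have not optimized its bound on $N$. Let $B(x)$ list the trilinear invariants of one shell at all triples of distinct positive frequencies.

**Proposition 2.4.** *Let $T=1$, $k\ge3$ and $N\ge Ck^4\log k$. Almost surely, $M_3$ determines the multiset $\{B(x_1),\dots,B(x_k)\}$.*

**Corollary 2.5.** *Let $T=1$, fix a large $k$, and set $N=k^7$ and $\delta=1/(N+1)$. Measure the mean squared error for $\bar\phi_0$ relative to $\mathbb E\bar\phi_0^2$, and let $\sigma\to\infty$.*

1. *If $Q/\sigma^6\to\infty$, some estimator has error $o(1)$.*
2. *If $Q/\sigma^8\to0$, every polynomial of degree at most $c\sqrt k$ has error at least $1-C/k-o(1)$.*
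3. *If $Q/\sigma^8\to\infty$, a polynomial of degree at most $28$ eventually has error at most $(\log k)^C/k$.*

*Proof.* Parts 2 and 3 are Theorems 2.2(b) and 2.3. For part 1, Proposition 2.4 makes $\bar\phi_0$ a measurable function of $(M_2,M_3)$. Approximate that function in $L^2$ by bounded continuous functions. Apply these to the sample averages of $(\sigma/\delta)^jH_j(y/\sigma)$, which converge in probability to $M_j$ for $j\le3$. ∎

## 3 A Certificate from an Exponential Family

Let $\mathcal W$ be the direct sum of the spaces of symmetric invariant tensors of orders $1,2,3$, and put
$$b(x)=(\Pi H_1(x),\Pi H_2(x),\Pi H_3(x))\in\mathcal W.$$
This vector has mean zero and covariance at most $6I$. The sum $\sum_ib(x_i)$ and the triple $(M_1,M_2,M_3)$ are affine functions of each other.

For a polynomial $\phi$, define the following formal power series in $t\in\mathcal W$:
$$\mathbb E_t\phi=\frac{\mathbb E[\phi(x)e^{\langle t,b(x)\rangle}]}{\mathbb E[e^{\langle t,b(x)\rangle}]},\qquad m=m(t)=\mathbb E_tb.$$
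We never need these series to converge. Note that $m$ has no constant term.

The proof of Theorem 2.2(a) rests on two lemmas. The first is our main estimate.

**Lemma 3.1.** *Let $\phi$ be a polynomial higher-order target. There are symmetric tensors $F_n\in\mathcal W^{\otimes n}$ such that*
$$\mathbb E_t\phi=\sum_{n\ge2}\langle F_n,m^{\otimes n}\rangle,\qquad\|F_n\|^2\le T^{-2}(CnT^{3/2})^n\,\|\phi\|_2^2.$$

The second turns this estimate into a certificate.

**Lemma 3.2.** *Let $\phi$ be a polynomial higher-order target, and let $k\ge C_0D^2T^{3/2}$ for a large absolute constant $C_0$. There is a polynomial $u(x_1,\dots,x_k)$ of degree at most $3D$ such that*

- *$\bar\phi-u$ is orthogonal to every polynomial of degree at most $D$ in $M_1,M_2,M_3$, and*
- *$\mathbb Eu^2\le(CT/k)\,\mathbb E\bar\phi^2\le\mathbb E\bar\phi^2$.*

*Proof.* Take the $F_n$ from Lemma 3.1 and set
$$u=\sum_{n=2}^D\binom kn^{-1}\sum_{i_1<\dots<i_n}\langle F_n,b(x_{i_1})\otimes\dots\otimes b(x_{i_n})\rangle.$$
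Tilt all $k$ signals independently by $t$. The tilted mean of $\bar\phi-u$ is $\sum_{n>D}\langle F_n,m^{\otimes n}\rangle$, which has no terms of order at most $D$ in $t$. Multiplying by the normalizing series, the same is true of
$$\mathbb E\big[(\bar\phi-u)\,e^{\langle t,\sum_ib(x_i)\rangle}\big].$$
Comparing coefficients gives the orthogonality.

The summands of $u$ are orthogonal to each other, since $b$ is centered. Using $\binom kn\ge(k/n)^n$, we get
$$\mathbb Eu^2\le\sum_{n=2}^D\Big(\frac{6n}k\Big)^n\|F_n\|^2\le\frac{\|\phi\|_2^2}{T^2}\sum_{n=2}^D\Big(\frac{6Cn^2T^{3/2}}k\Big)^n.$$
The quantity in the last parentheses is at most $1/2$. So the last sum is at most
$$(6CT^{3/2}/k)^2\sum_nn^42^{2-n}=O(T^3/k^2).$$
Since $\mathbb E\bar\phi^2=\|\phi\|_2^2/k$, the bound follows. ∎

*Proof of Theorem 2.2(a).* As a function of the signals, $p$ has degree at most $3D$. Discarding the Hermite components of $\phi$ above that degree leaves $\mathbb E[p\bar\phi]$ unchanged and does not increase $\|\phi\|_2$. Lemma 3.2 then gives
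$$|\mathbb E[p\bar\phi]|=|\mathbb E[pu]|\le\sqrt{CT/k}\,\|p\|_2\|\bar\phi\|_2.$$
Expand $\mathbb E(p-\bar\phi)^2$ and minimize over $\|p\|_2$. ∎

## 4 The Skeleton Expansion

Let $\kappa_s$ be the $s$th cumulant tensor of $x$ under $\mathbb E_t$. It is symmetric and invariant, and $\kappa_2=I+O(t)$ is invertible. In this section we express the higher cumulants in terms of $\kappa_2$ and $\kappa_3$.

A *diagram* is a finite multigraph with some labeled half-edges, called *legs*. Legs count toward the degree of their vertex. Automorphisms act on vertices and half-edges, and fix the legs.

For a vertex set $U$, let $\partial U$ be the number of legs at $U$ plus the number of edges leaving $U$. This is a cut function, so it is submodular:
$$\partial(U\cup W)+\partial(U\cap W)\le\partial U+\partial W.$$

**Definition 4.1.** A *skeleton* is a connected loopless diagram with at least four legs, in which every vertex has degree three and $\partial U\ge4$ whenever $|U|\ge2$.

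Write $\Gamma(K,J)$ for the tensor obtained from $\Gamma$ by putting $K$ on each vertex and the matrix $J$ on each edge, and contracting. Nothing is put on the legs.

**Lemma 4.2.** *For $s\ge4$,*
$$\kappa_s=\sum_{\text{skeletons }\Gamma\text{ with }s\text{ legs}}\frac{\Gamma(\kappa_3,\kappa_2^{-1})}{|\mathrm{Aut}\,\Gamma|}.$$

*Proof.* By Wick's theorem, each $\kappa_s$ is the sum over connected diagrams with $s$ legs and degrees at most three, weighted by $1/|\mathrm{Aut}|$. A vertex of degree $j$ carries the $j$th derivative at zero of $x\mapsto\langle t,b(x)\rangle$. For $s=2$ we include the bare edge, whose value is $I$.

We regroup this sum twice. Each time, we decompose a diagram canonically into a quotient and pieces. An isomorphism of diagrams is then the same as an isomorphism of quotients together with isomorphisms of the pieces, so the symmetry weights compose.

*Step 1: pieces with two legs.* Let $s\ge3$. Call a nonempty vertex set *thin* if it is connected and has $\partial\le2$.

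Two disjoint thin sets joined by an edge have a thin union. Now suppose that thin sets $U,W$ intersect and neither contains the other. Connectivity gives an edge from $U\cap W$ to each of $U\setminus W$ and $W\setminus U$. So $\partial(U\cap W)\ge2$, and $U\cup W$ is thin by submodularity. Hence the maximal thin sets are disjoint and non-adjacent.

Each maximal thin set has $\partial=2$, since a set with $\partial=1$ could absorb its neighbor. Replace each one by a plain edge or leg. The result is *reduced*: all its degrees are three, and $\partial U\ge3$ for every nonempty $U$.

Conversely, insert connected two-leg diagrams into the edges and legs of a reduced diagram. Any set containing an original vertex has $\partial\ge3$, because each original edge or leg becomes a path and these paths are edge-disjoint. So the inserted pieces are exactly the maximal thin sets.

The sum over all insertions into one edge is $\kappa_2$. Therefore
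$$\kappa_s=\kappa_2^{\otimes s}\Lambda_s\qquad(s\ge3),$$
where $\Lambda_s$ is the sum over reduced diagrams with $\kappa_2$ on the edges.

*Step 2: pieces with three legs.* Let $s\ge4$. In a reduced diagram, submodularity gives
$$\partial(U\cup W)\le\partial U\quad\text{whenever }\partial W=3\text{ and }U\cap W\ne\emptyset.\tag{1}$$
Single vertices have $\partial=3$, so the maximal sets with $\partial=3$ partition the vertices. Each is a reduced three-leg diagram. By maximality, contracting them produces a skeleton.

Conversely, substitute reduced three-leg diagrams for the vertices of a skeleton. Then (1) holds for each substituted piece $W$. So enlarging a set to a union of pieces does not increase its boundary. It follows that the result is reduced and that the pieces are its maximal sets with $\partial=3$.

Thus $\Lambda_s=\sum_\Gamma\Gamma(\Lambda_3,\kappa_2)/|\mathrm{Aut}\,\Gamma|$, summed over skeletons. Substituting $\Lambda_3=(\kappa_2^{-1})^{\otimes3}\kappa_3$ finishes the proof. ∎

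## 5 Bounding the Diagrams

### 5.1 From Contractions to Characters

Let $\theta(g)\in[0,\pi]$ be the angle of a rotation. We use the metric
$$d(g,h)=\sin\big(\theta(g^{-1}h)/2\big)=\|g-h\|_F/\sqrt8.$$
A ball of radius $r\le1$ has Haar measure
$$\frac{4r^3}\pi\int_0^1\frac{v^2\,dv}{\sqrt{1-r^2v^2}}\le r^3.$$
The character of $\mathcal H_l$ is $\chi_l=\sin((2l+1)\theta/2)/\sin(\theta/2)$. Summing over $l$, the character of $V$ is
$$\chi=T\,\frac{\sin^2((N+1)\theta/2)}{\sin^2(\theta/2)},\qquad\text{so}\qquad0\le\chi(g^{-1}h)\le\frac T{d(g,h)^2}.\tag{2}$$

Let $\Gamma$ be a loopless diagram with $s$ legs and arbitrary degrees. Contraction along its edges is a linear map
$$A_\Gamma:\bigotimes_v\Pi(V^{\otimes\deg v})\to V^{\otimes s}.$$
In the integrals below there is one Haar variable $g_v$ for each vertex. For an edge $e=uv$ we write $g_e=g_u^{-1}g_v$ and $d_e=d(g_u,g_v)$.

**Lemma 5.1.** $\|A_\Gamma\|^2\le\int\prod_e\chi(g_e)\,dg$.

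*Proof.* Let $\mathbf\Pi$ apply $\Pi$ at every vertex. Then $A_\Gamma^*\Phi=\mathbf\Pi(\Phi\otimes\bigotimes_eI)$. Since $\mathbf\Pi$ is an orthogonal projection,
$$\|A_\Gamma^*\Phi\|^2=\int\Big\langle\Phi,\bigotimes_{j=1}^s\rho(g_{v(j)})\,\Phi\Big\rangle\prod_e\chi(g_e)\,dg,\tag{3}$$
where $v(j)$ is the vertex of leg $j$. The inner product has absolute value at most $\|\Phi\|^2$. ∎

### 5.2 Power Counting

Give each edge of a graph an integer *scale* $n_e\ge0$. For $j\ge1$, a *cluster at level $j$* is a connected component, with at least one edge, of the subgraph formed by the edges of scale at least $j$. For a cluster $U$ with $e(U)$ edges, put $\beta(U)=3|U|-2e(U)$.

**Claim 5.2.** *We have*
$$\Pr\big[d_e\le2^{-n_e}\text{ for all }e\big]\cdot\prod_e4^{n_e}\le\prod_{j\ge1}\ \prod_{U\text{ at level }j}2^{3-\beta(U)}.$$

*Proof.* Choose a spanning forest greedily, taking larger scales first. It has $|U|-1$ edges in each cluster $U$. Integrating out leaves one at a time bounds the probability by the product of $8^{-n_e}$ over the forest. Now distribute both products over the levels. A cluster receives the factor $4^{e(U)}8^{-(|U|-1)}=2^{3-\beta(U)}$. ∎

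**Lemma 5.3.** *Let $\Gamma$ be a skeleton, possibly with its edges subdivided by vertices of degree two. If $\Gamma$ has $E$ edges, then $\|A_\Gamma\|^2\le(96T)^E$.*

*Proof.* By (2) and Lemma 5.1, it is enough to show that $\int\prod_ed_e^{-2}\,dg\le96^E$.

First suppose that no edge is subdivided. Split the integral according to the scales defined by $2^{-n_e-1}<d_e\le2^{-n_e}$, and give each leg scale zero. Every cluster has $\beta(U)\ge\partial U\ge4$, and hence
$$3-\beta(U)\le-\beta(U)/4.$$

At level $j$, the number $\beta(U)$ counts the half-edges at $U$ whose scale is below $j$. Summing over all levels and clusters therefore gives
$$\sum_{j,U}\beta(U)=\sum_v\omega_v,\qquad\omega_v=\sum_{h\text{ at }v}\Big(\max_{h'\text{ at }v}n_{h'}-n_h\Big).$$

Order the edges so that each edge $e$ shares a vertex $v$ with a leg or an earlier edge, which we call $e'$. Then $|n_e-n_{e'}|\le\omega_v$. Each vertex is used in this way at most twice. By Claim 5.2, the integral is at most
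$$4^E\sum_{(n_e)}\prod_e2^{-|n_e-n_{e'}|/8}\le4^E\Big(\sum_{j\in\mathbb Z}2^{-|j|/8}\Big)^E\le96^E.$$

It remains to handle subdivisions. The volume bound gives $\int d(g,h)^{-2}\,dh\le3$. One of $d(g,h)$ and $d(h,g')$ is at least $d(g,g')/2$, so
$$\int d(g,h)^{-2}d(h,g')^{-2}\,dh\le24\,d(g,g')^{-2}.$$
Each subdivision thus adds one edge and costs a factor of at most $24$. ∎

### 5.3 Proof of Lemma 3.1

Put $\Sigma=\kappa_2-I$ and $z=(\kappa_1,\Sigma,\kappa_3)\in\mathcal W$. We first expand in $z$ and then change variables to $m$.

By the generating function of the Hermite tensors, $\mathbb E_tH_s$ is a sum over the set partitions of $s$ legs. Each block contributes the cumulant of its size, except that blocks of size two contribute $\Sigma$. Apply Lemma 4.2 to the blocks of size at least four, and expand $\kappa_2^{-1}=\sum_j(-\Sigma)^j$.

This writes $\mathbb E_tH_s$ as a sum over diagrams with coefficients $\pm1/|\mathrm{Aut}|$. A vertex of degree $j$ carries the order-$j$ part of $z$. Each connected component is either a single vertex with no edges or a subdivided skeleton.

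Such a diagram with $n$ vertices and $s\ge4$ legs has $n\ge2$ and at most $(3n-4)/2$ edges. By Lemma 5.3, its contraction map has norm at most $(96T)^{(3n-4)/4}$.

Next we count the diagrams. There are $3^n$ degree sequences. One with $h\le3n$ half-edges can be completed to a diagram in at most
$$\frac{h!}{(h-s)!}\,(h-s-1)!!\le\frac{h!}{\sqrt{(h-s)!}}\le\sqrt{s!\,(3n)!\,8^n}$$
ways. Dividing by the $n!$ labelings of the vertices, the total weight is at most $\sqrt{s!}\,(C\sqrt n)^n$.

Write $\phi=\sum_{s\ge4}\langle\Phi_s,H_s\rangle$ with $\Phi_s$ symmetric. Cauchy–Schwarz gives $\sum_{s\le3n}\sqrt{s!}\,\|\Phi_s\|\le\sqrt{3n}\,\|\phi\|_2$. We conclude that
$$\mathbb E_t\phi=\sum_{n\ge2}\langle G_n,z^{\otimes n}\rangle,\qquad\|G_n\|\le T^{-1}(C\sqrt n\,T^{3/4})^n\|\phi\|_2.$$

Finally, write $m=(m_1,m_2,m_3)$. By invariance $m_j=\mathbb E_tH_j$, so
$$\kappa_1=m_1,\qquad\Sigma=m_2-m_1^{\otimes2},\qquad\kappa_3=m_3-3\,\mathrm{Sym}(m_1\otimes m_2)+2m_1^{\otimes3}.$$
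Thus $z=\sum_{j=1}^3Z_j(m^{\otimes j})$ for linear maps $Z_j$ of norm at most $3$. Substitute, collect the terms of order $n$ in $m$, and symmetrize. This gives $\|F_n\|\le\sum_{r=2}^n9^r\|G_r\|$, which is the required bound. ∎

## 6 From Moments to Samples

We now prove Theorem 2.2(b). We compare the law of a sample with a signed measure that depends on only three moments. The comparison is a version of the moment-matching bound of [BNR20].

We may assume $Q\le\sigma^8$, since the statement is otherwise trivial. Write $\mathbf x=(x_1,\dots,x_k)$. The function $\mathbb E[p\mid\mathbf x]$ is a polynomial of degree at most $D$. So, as before, we may assume that $\phi$ has degree at most $3D$. Take $u$ from Lemma 3.2 and put $w=\bar\phi-u$. It suffices to prove
$$|\mathbb E[pw]|\le C\sqrt{Q/\sigma^8}\,\|p\|_2\|\bar\phi\|_2.\tag{4}$$

Fix $\mathbf x$ and let $X=\rho(g)f^{[i]}/\sigma$, with $g$ and $i$ random. The density of a sample divided by $\sigma$, relative to the standard Gaussian, is
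$$q=\sum_{s\ge0}\langle\mathbb E_XX^{\otimes s},H_s\rangle/s!.$$
Let $q_3$ be the sum of the terms with $s\le3$. Put $\ell=q_3/q-1$, and let $\ell_j$ be its value on the $j$th rescaled sample. Given $\mathbf x$, the $\ell_j$ are independent and centered. Call their conditional variance $\Delta$.

**Claim 6.1.** *For $1\le r\le2D^2$ we have $\|\Delta\|_r\le C\sigma^{-8}$.*

*Proof.* The variance $\Delta$ is the Gaussian integral of $(q_3-q)^2/q$, which is jointly convex in $(q_3,q)$. Hence $\Delta\le\mathbb E_X\eta(\|X\|)$, where
$$\eta(v)=\mathbb E_{Z\sim N(0,1)}\Big[\Big(e^{vZ-v^2/2}-\sum_{s\le3}\frac{v^sH_s(Z)}{s!}\Big)^2e^{-vZ+v^2/2}\Big].$$
This function is $O(v^8)$ near zero. Expanding the square shows that $\eta(v)+1$ is $e^{v^2}$ times a polynomial. So $\eta(v)\le Cv^8e^{2v^2}$. Since $\sigma\ge1$, we get
$$\Delta\le\frac C{\sigma^8}\cdot\frac1k\sum_ie^{3\delta^2\|x_i\|^2}.$$
Our assumptions give $6r\delta^2\le12D^2/k\le1/2$. Therefore
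$$\mathbb Ee^{3r\delta^2\|x_i\|^2}=(1-6r\delta^2)^{-\dim V/2}\le e^{6r},$$
and the claim follows. ∎

The conditional expectation $\mathbb E[p\prod_j(1+\ell_j)\mid\mathbf x]$ integrates $p$ against a product of copies of $q_3$. Each monomial of $p$ involves at most $D$ samples. So this expectation is a polynomial of degree at most $D$ in $M_1,M_2,M_3$, and it is orthogonal to $w$.

For the same reason, products of more than $D$ of the $\ell_j$ contribute nothing to it. Hence
$$\mathbb E[pw]=-\mathbb E[pwR],\qquad R=\sum_{1\le|J|\le D}\ \prod_{j\in J}\ell_j.$$
We have $\mathbb E[R^2\mid\mathbf x]=\sum_{j=1}^D\binom Qj\Delta^j$. By Hölder's inequality and Claim 6.1,
$$\mathbb E[w^2R^2]\le\|w\|_{2+2/D}^2\sum_{j=1}^D\frac{Q^j}{j!}\,\|\Delta\|_{j(D+1)}^j\le\frac{CQ}{\sigma^8}\,\|w\|_{2+2/D}^2.$$
Hypercontractivity gives
$$\|w\|_{2+2/D}\le(1+2/D)^{3D/2}\|w\|_2\le2e^3\|\bar\phi\|_2.$$
Now (4) follows from Cauchy–Schwarz. ∎

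## 7 Four Moments Suffice

We prove Theorem 2.3. With a fourth moment, we can attach legs to a graph that is already cubic. The character integral of such a graph grows like $N^3$, and this amplifies the terms in which all vertices come from the same signal. Our estimator is a tensor network in the style of [MW19], with distinct edge labels as in [Wei23].

In this section constants may depend on $\psi$, and $\tilde O$ hides powers of $\log_2N$. Homogeneous invariants of degree at most four are read off from the moments. So assume $\psi(x)=\langle\Psi,x^{\otimes s}\rangle$ with $s\ge5$, where $\Psi$ is supported on frequencies at most $L$.

Let $r\in\{s,s+1\}$ be even. Take the prism graph on $r$ vertices, which is cubic and $3$-edge-connected. Call its edge set $\mathcal E$, and attach one leg to each of $s$ vertices.

**Claim 7.1.** *Let $w_e=\min\{(2N+1)^2,d_e^{-2}\}$ and $I_0=\int\prod_{e\in\mathcal E}\chi(g_e)\,dg$. Then $I_0\ge cN^3$, and*
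$$\int\prod_{e\in\mathcal E'}w_e\,dg=\tilde O(N)\quad\text{for }\mathcal E'\subsetneq\mathcal E,\qquad\int\Big(\max_ed_e\Big)\prod_{e\in\mathcal E}w_e\,dg=\tilde O(N^2).$$

*Proof.* The character is nonnegative, and it is at least $cN^2$ within distance $c/N$ of the identity. There are $3r/2$ edges, so $I_0\ge cN^{3r}N^{-3(r-1)}$.

For the upper bounds, use Claim 5.2 with the scales capped at $\lceil\log_2(2N+1)\rceil$. There are $\tilde O(1)$ assignments of scales. A cluster that misses a vertex has $\beta\ge3$. A spanning cluster that misses an edge has $\beta\ge2$. So a level contributes at most $2$ unless it contains all of $\mathcal E$. In that case it contributes $8$, which the factor $\max_ed_e\le2^{-\min_en_e}$ reduces to $4$. ∎

Let $P_l$ be the projection onto frequency $l$. Call a labeling $(l_e)_{e\in\mathcal E}$ *good* if its frequencies are distinct and exceed $L$. Let $\Xi$ be the sum of $\bigotimes_eP_{l_e}$ over the good labelings, and let $\Xi'$ be the sum over the others.

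For any tensor $\Phi$ on the legs, the tensors $\mathbf\Pi(\Phi\otimes\bigotimes_eP_{l_e})$ are orthogonal for different labelings. Formula (3) holds for each of them with $\chi_{l_e}$ in place of $\chi$. We claim that
$$\|\mathbf\Pi(\Phi\otimes\Xi)\|^2\le I_0\|\Phi\|^2,\qquad\|\mathbf\Pi(\Phi\otimes\Xi')\|^2=\tilde O(N^2)\|\Phi\|^2.\tag{5}$$

The first bound follows from Lemma 5.1. For the second, cover the bad labelings by the conditions $l_e\le L$ and $l_e=l_{e'}$, and sum (3) over each condition. Then apply Claim 7.1 together with
$$\chi(g_e)\le w_e,\qquad\Big|\sum_{l\le L}\chi_l\Big|\le(L+1)^2,\qquad\Big|\sum_l\chi_l(g_e)\chi_l(g_{e'})\Big|\le(N+1)(w_e+w_{e'}).$$

Put $\Theta=\mathbf\Pi(\Psi\otimes\Xi)$. Our estimator is
$$p=\frac{k^{r-1}}{I_0}\big\langle\Theta,M_4^{\otimes s}\otimes M_3^{\otimes(r-s)}\big\rangle=\frac1{kI_0}\sum_{i_1,\dots,i_r}\Big\langle\Theta,\bigotimes_vx_{i_v}^{\otimes\deg v}\Big\rangle.$$

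Condition on the frequencies at most $L$, and expand each summand in Wick products of the remaining coefficients. In a good labeling, two slots can be paired only if they are the ends of one edge. So the terms are indexed by sets $\mathcal E'$ of edges $uv$ with $i_u=i_v$. The coefficient tensor of a term is $\Theta$, contracted along $\mathcal E'$ and against the low-frequency parts of the signals on the legs.

If $\mathcal E'\ne\mathcal E$, contraction along $\mathcal E'$ has norm $\tilde O(\sqrt N)$ by Lemma 5.1 and Claim 7.1. By (5), these terms contribute to $p$ a total $L^2$ norm of
$$\tilde O\big(k^{r-1}\sqrt{N/I_0}\big)=\tilde O(k^s/N).$$

If $\mathcal E'=\mathcal E$, all the indices equal some $i$. Let $x$ be the low-frequency part of $x_i$. The term is
$$\big\langle\mathbf\Pi(\Psi\otimes\Xi),\ \mathbf\Pi(x^{\otimes s}\otimes\Xi)\big\rangle.$$
By (5) and Cauchy–Schwarz, restoring the bad labelings changes it by $\tilde O(N^2)\|x\|^s$. It then becomes
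$$\int\Big\langle\Psi,\bigotimes_{j=1}^s\rho(g_{v(j)})x\Big\rangle\prod_e\chi(g_e)\,dg.$$
The first factor is Lipschitz in the rotations and equals $\psi(x_i)$ when they all agree. By Claim 7.1, the integral is $I_0\psi(x_i)+\tilde O(N^2)\|x\|^s$. So these terms sum to $\bar\psi$, up to an $L^2$ error of $\tilde O(1/N)$. This proves the statement for moments.

For samples, split them into $r$ batches, one for each vertex. At a vertex of degree $j$, replace $M_j$ by the batch average of $(\sigma/\delta)^jH_j(y/\sigma)$. Given $\mathbf x$, these estimates are independent and unbiased, and each entry has variance at most
$$C(\sigma/\delta)^8\big(1+\max_i\|x_i\|\big)^8/Q.$$
The estimator is multilinear, with coefficient norm $O(k^{r-1})$. So for $Q\ge\sigma^8$ the added $L^2$ error is at most $(kN/\delta)^C\sigma^4/\sqrt Q$. This is at most $1/N$ under the stated hypothesis. ∎

## 8 Further Discussion

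**The bound $T/k$ is attained.** Let $T\ge5$, and index the frequency-zero coordinates by $1,\dots,T$. Let $\phi$ be the product of the first four. A direct computation shows that $\sum_{j=5}^T(M_3)_{12j}(M_3)_{34j}$ has squared correlation $(T-4)/(T+k-3)$ with $\bar\phi$.

**Cryo-EM.** The first three moments of tomographic projections are linear functions of $M_1,M_2,M_3$. So Theorem 2.2(a) also applies to heterogeneous cryo-EM with uniform orientations and these Gaussian signals.

**What remains open.** Our lower bound covers polynomial estimators, and not all efficient algorithms. It concerns estimating averages to the scale of their fluctuations, and so it does not address coarse list recovery. We do not know whether $\sqrt k$ is the right degree for one shell. Finally, part 1 of Corollary 2.5 gives the dependence on $\sigma$ only. We have not bounded the statistical cost in terms of $k$ and $N$.

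## Appendix A: Proof of Proposition 2.4

We use the following criterion from [CO12], in the form of [CM19, Proposition 14].

**Fact A.1.** *Let $\mathcal X$ be an irreducible complex projective variety, and take $k$ general points on it. Suppose that each is isolated in the locus where the span of their tangent spaces is tangent to $\mathcal X$. Then a general point of the $k$th secant variety lies in the span of a unique set of $k$ points of $\mathcal X$.*

We verify the hypothesis for the closure of the image of $B$, by computing at one special complex tuple.

### A.1 A Special Tuple

Complexify and discard frequency zero. In this appendix a subscript on a signal denotes a frequency. The space $V_l=\mathcal H_l\otimes\mathbb C$ has a basis $e_{l,\mu}$ indexed by *weights* $|\mu|\le l$, in which the invariant trilinear form is [Bar62]
$$\tau(e_{a,\alpha},e_{b,\beta},e_{c,\gamma})=[X^{a+\alpha}Y^{b+\beta}Z^{c+\gamma}]\,(X-Y)^{a+b-c}(Z-X)^{a+c-b}(Z-Y)^{b+c-a}.$$
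The brackets extract a coefficient. The form is zero unless $a,b,c$ satisfy the triangle inequalities. Up to nonzero scalars, the entries of $B(f)$ are $\tau(f_a,f_b,f_c)$. The formula shows that:

- the value is zero unless the weights sum to zero;
- negating all the weights multiplies it by $(-1)^{a+b+c}$;
- it is nonzero if the triangle inequalities hold, the weights sum to zero, and one of the vectors is $e_{l,\pm l}$.

Give each frequency $l\in[1,N]$ a uniformly random *label*, consisting of an owner in $[k]$, a sign, and a depth in $\{0,1,\lceil N/4\rceil\}$. Put $\mu_l=\pm\max(l-\text{depth},0)$ according to the sign. Let $S_i$ be the set of frequencies owned by $i$, and set
$$f^i=\sum_{l\in S_i}e_{l,\mu_l}.$$
Call $l$ *extreme* if its depth is zero, and *core* if in addition $0.1N\le l\le0.9N$.

We fix a labeling with the following property. Take at most four distinct maps of the form $n\mapsto\pm n+\text{const}$, a label for each, and an interval of at least $N/100$ integers that they all send into $[1,N]$. Then for at least $100$ values of $n$ in the interval, the images are distinct and have the prescribed labels.

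Such a labeling exists. Each configuration has $\Omega(N)$ values of $n$ with disjoint images, and each of these succeeds independently with probability at least $(6k)^{-4}$. There are $N^{O(1)}$ configurations, so a union bound applies once $N\ge Ck^4\log k$. Every choice below uses this property, and can avoid a few unwanted values.

Fix $i$ and write $f=f^i$. For a signal $h$ and $v,u\in V_c$, consider the equations
$$\tau(h_a,f_b,v)+\tau(f_a,h_b,v)+\tau(f_a,f_b,u)=0\qquad(a,b\in S_i;\ a,b,c\text{ distinct}).\tag{6}$$
For extreme $l\in S_i$, let $y_{l,\nu}$ be the coefficient of $h_l$ whose weight is at distance $\nu$ from $\mu_l$.

**Lemma A.2.** *Fix $j\in[k]$. Suppose that for every $c\in S_j$, equation (6) holds with $v=f^j_c$ and some $u$. Then there are scalars $\alpha,\lambda$ such that for all core $l\in S_i$:*

1. *$y_{l,\nu}=0$ if $\nu\ge2$ and $\nu\notin\{l,l+1\}$;*
2. *$y_{l,1}$ depends only on the sign of $l$;*
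3. *$y_{l,0}=\alpha+\lambda\mu_l$.*

*If $j=i$ and $u=h_c$ for each $c$, then $\alpha=0$.*

*Proof.* The two signs are symmetric. Let $a,b\in S_i$ be negative and extreme, and let $1\le\nu\le2\min(a,b)$. If $c=a+b-\nu\in S_j$ is positive and extreme, then (6) reads
$$y_{a,\nu}+(-1)^\nu y_{b,\nu}=0.$$
If $\nu\ge2$ and $c+1\in S_j$ is positive of depth one, then (6) at frequency $c+1$ reads
$$(2a-\nu+1)\,y_{a,\nu}-(-1)^\nu(2b-\nu+1)\,y_{b,\nu}=0.$$
Together these give $(2c+2)y_{a,\nu}=0$, and so $y_{b,\nu}=0$.

For core $b$, the constraints $\nu/2\le a\le N$ and $1\le c<N$ leave an interval of at least $0.1N-2$ values of $a$. The three maps giving $a,c,c+1$ are distinct when $\nu\notin\{b,b+1\}$. This proves part 1. For part 2, given two negative core frequencies, use the first equation with $\nu=1$ and one $a\le0.1N$ that works for both.

For part 3, write $y_l=y_{l,0}$. Suppose that $a,b\in S_i$ and $c\in S_j$ are distinct and extreme, with $\mu_a+\mu_b+\mu_c=0$. Then (6) says that $y_a+y_b$ depends only on $c$.

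Take negative core pairs $(b,b+d)$ and $(b',b'+d)$ in $S_i$. Choose $a\le0.1N$ so that $a,a+d\in S_i$ are negative and extreme, and $a+b+d,\ a+b'+d\in S_j$ are positive and extreme. Then
$$y_{b+d}-y_b=y_{a+d}-y_a=y_{b'+d}-y_{b'}.$$
So this difference depends only on $d$. Core triples $(b,b+1,b+d+1)$ show that it is linear for $d\le N/2$. Comparing with a core frequency in $[0.45N,0.55N]$, we see that $y_l$ is an affine function of $\mu_l$ on each sign class.

Now fix a positive extreme $c\in S_j\cap[0.4N,0.5N]$. Two core pairs of mixed sign with weight sum $-c$ show that the two slopes agree. A negative core pair with the same sum shows that the intercepts agree. In the last case of the lemma we also have $y_a+y_b+y_c=0$, which gives $3\alpha=0$. ∎

Call $h$ *normalized* if $\alpha$, $\lambda$ and the two values in part 2 all vanish. Then for core $l\in S_i$, the vector $h_l$ is supported on the weights $-1,0,1$.

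**Lemma A.3.** *Let $h$ be normalized. Suppose that (6) holds with $v=0$ or $v=e_{c,\gamma}$. Then $u$ has no component of weight $\mu$ with $0<|\mu|\le3N/4$.*

*Proof.* Assume $|\mu|\le c$. Choose core $a,b\in S_i$ of opposite signs with $\mu_a+\mu_b=-\mu$, where $a\in[0.88N,0.9N]$ and $b=a-|\mu|$. The triangle inequalities hold because $a+b>N$. If $v\ne0$, we also require $|\mu_a+\gamma|\ge2$ and $|\mu_b+\gamma|\ge2$. Then the first two terms of (6) vanish. The third is a nonzero multiple of the component in question. ∎

### A.2 First Derivatives

We show that the map $(h^i)\mapsto\sum_idB_{f^i}(h^i)$ has a kernel of dimension at most $3k$.

An entry $(a,b,c)$ with $a,b\in S_i$ receives no contribution from the other owners. So for a kernel vector, $h=h^i$ satisfies (6) for every $c$, with $v=f_c$ and $u=h_c$. Lemma A.2 leaves three parameters for each $i$. It is enough to show that a normalized $h$ is zero.

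Lemma A.3 removes the weights $0<|\mu|\le3N/4$ from every $h_c$.

To remove weight zero, choose a negative extreme $b\in S_i\cap[0.6N,0.7N]$ with $b\ne|\mu_c|$, such that $a=b+1\in S_i$ is positive of depth one. Both $h_a$ and $h_b$ have only weight zero, so the first two terms of (6) vanish. The third gives the claim. Hence $h_l=0$ for all $l\le3N/4$.

For $|\mu|>3N/4$, choose an extreme $a\in S_i\cap[0.6N,0.7N]$ such that $b=|\mu|+\lceil N/4\rceil-a$ lies in $S_i$ and has depth $\lceil N/4\rceil$. Give both the sign opposite to that of $\mu$. Then $\mu_a+\mu_b=-\mu$, the triangle inequalities hold, and $h_a=h_b=0$. So (6) removes this weight too.

By invariance, $dB$ always has a kernel of dimension at least three. Therefore the space $\mathcal T=\sum_i\operatorname{im}dB_{f^i}$ has the largest possible dimension at our tuple. The generic kernel of $dB$ has dimension exactly three.

### A.3 Second Derivatives

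Let
$$\mathcal K=\{h:\ d^2B_{f^1}(h,v)\in\mathcal T\text{ for all }v\}.$$
We show that $\dim\mathcal K\le4$.

For $h\in\mathcal K$ and $v=e_{c,\gamma}$ with $c\notin S_1$, equation (6) holds with $i=1$ and some $u$. So Lemma A.2 applies with $j=2$. Again it is enough to show that a normalized $h$ is zero.

Fix a frequency $b$ and a weight $|\mu|\le b$. Choose a core $a\in S_1\cap[0.6N,0.7N]$ whose sign is opposite to that of $\mu$, such that $c=a+1$ belongs neither to owner $1$ nor to the owner of $b$. This is possible because $k\ge3$. Let $\gamma=-\mu_a-\mu$, so that $|\gamma|\le c$, and let $v=e_{c,\gamma}$.

- If $b\notin S_1$, the entry $(a,b,c)$ vanishes on all of $\mathcal T$. Hence $\tau(f_a,h_b,v)=0$.
- If $b\in S_1$, Lemma A.3 shows that $u$ has only weight zero. Choose $a$ so that $\mu_a+\mu_b\ne0$ and $|\mu_b+\gamma|\ge2$. Then (6) again gives $\tau(f_a,h_b,v)=0$.

In both cases the weight-$\mu$ component of $h_b$ is zero.

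### A.4 Completing the Proof

Since $\dim\mathcal T$ is maximal at our tuple, semicontinuity gives $\dim\mathcal K\le4$ for a general tuple as well. The space $\mathcal K$ contains the tangent space at $f^1$ of the locus $\{f:\operatorname{im}dB_f\subseteq\mathcal T\}$.

Near a general point, $B$ is a submersion onto the closure of its image, with three-dimensional fibers. So the tangency locus in that cone has dimension at most one at $B(f^1)$, and is an isolated point projectively. By symmetry the same holds at each $B(f^i)$.

Fact A.1 now shows that $\sum_iB(f^i)$ determines the lines through the $B(f^i)$, for all tuples outside a proper subvariety. These vectors are linearly independent, so the sum determines the vectors themselves. A real Gaussian tuple avoids a proper subvariety almost surely, and $M_3$ determines $\sum_iB(x_i)$. ∎
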